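\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ua}{\underline{\alpha}}

\title{\large\bf Assaying the shortest intervals: nearly minimax two-phase designs for deep hazard estimation from interval-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A study with interval-censored outcomes pays for subjects, for examinations, and for assays of expensive covariates. We determine how accurately these three resources allow a hazard function to be learned when covariate effects may change with time. The log hazard belongs to a compositional H\"older class that can mix time with covariates and satisfies a standard width condition. The loss is integrated squared error, and the assay budget does not exceed the order of the number of cases. For $n$ subjects, $nK$ examinations and $m$ assays, we find the minimax rate over all estimators and all sequential prospective protocols, up to a factor $\exp\{C\sqrt{\log(nK)}\}$. The rate is attained by scheduling visits in close pairs, assaying the subjects with the shortest intervals, and fitting ReLU networks to successively shorter intervals. We also find the best rate when noninformative visits follow an unknown, covariate-dependent process in which short gaps are at least as common as under a Poisson process. For bounded $K$ and event rates that are at worst polynomially small, a polynomially vanishing fraction of the cases then gives the exponent of the full cohort. Generalized case-cohort sampling with the same budget is polynomially slower.
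\end{abstract}

\section{Introduction}

In many cohort studies a failure can be detected only at an examination, so that its time is known only to lie between two visits \citep{Sun2006}. The investigator must decide how many subjects to follow, when to examine them, and whose stored material to assay for expensive covariates. This paper asks how these decisions limit what can be learned about risk, and how they should be made.

The usual answer to the last decision is the case-cohort design of \citet{Prentice1986}, which assays a random subcohort and all cases. Its generalized form assays only a random fraction of the cases. \citet{Zhou2017} developed the analysis for interval-censored outcomes, \citet{Zhou2018} proposed oversampling early and late failures, and \citet{ZhouWong2024} improved efficiency by using the rest of the cohort. \citet{Tao2020} derived optimal two-phase designs for small regression effects. These works concern a finite-dimensional coefficient, for which competing designs differ by constant factors.

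Deep networks allow much richer targets. They attain nearly minimax rates over compositional function classes in regression \citep{SH2020} and in the Cox model \citep{Zhong2022}; see \citet{WuZhou2026} for current status data. Our starting point is \citet{Xiao2025}, who fit a network to interval-censored data from a generalized case-cohort design. They use a transformation model, assume that visits are separated by a fixed gap, and report the rate familiar from uncensored data. In their model time and covariates enter through a single product, so a case is informative about the covariate function however wide its censoring interval is. Networks do not need this restriction, and \citet{Wang2026} model the hazard as a joint function of time and covariates.

Once effects may change with time, the design matters much more. The data reveal only integrals of the hazard, so estimation becomes an inverse problem. For a given operator, \citet{KM2010} bound the risk by balancing entropy against noise amplification, and \citet{AD2023} give contraction rates for compositional functions. In a two-phase study, however, the operator is not given. It is determined by the choice of visits and of cases, and it is unknown if attendance depends on the covariates. Short intervals are known to be unusually informative in the one-sample problem \citep{GW1992,Birge1999}. We know of no published result that turns this fact into an optimal sampling rule, or that optimizes visits and assays together.

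In this paper we solve the design problem at the level of rates. Let the event rate be of order $\rho$, and allow $nK$ examinations and $m\le n\rho$ assays. Let $\gamma_0(N)$ be the usual rate for a compositional class with $N$ observations. Section~\ref{theor} defines a family $\gamma_a(N)$ of rates that become polynomially slower as $a$ increases. The following statements hold up to a factor $\exp\{C\sqrt{\log(nK)}\}$. The lower bounds require a class that mixes time with covariates and meets a standard width condition.
\begin{enumerate}
\item Over all sequential prospective protocols, the best rate is $\gamma_0(m)\vee\gamma_1(n\rho K)$. Two visits per subject therefore remove the entire cost of interval censoring once the cohort is large enough.
\item If visits are noninformative and short gaps of length $x$ have intensity of order $K^bx^{b-2}$, with $1<b\le2$, the best rate is $\gamma_0(m)\vee\gamma_b(n\rho K^b)$. Poisson visits have $b=2$. The procedure that attains this rate does not use the visit law, which may depend on the covariates without any smoothness.
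\item For the same visits, generalized case-cohort sampling has rate $\gamma_0(m)\vee\gamma_b(mK^b)$. If visits are independent of the covariates and separated by gaps of order $1/K$ or more, no assay rule improves on $\gamma_2(mK^2)$. Neither bound improves as the cohort grows.
\end{enumerate}

Section~\ref{mde} describes the model, the designs and the estimator. Section~\ref{theor} states the results, Section~\ref{comp} compares the designs in an example, and Section~\ref{concl} discusses limitations. The proofs are in the Appendix.

\section{Model, Data and Estimation}
\label{mde}

Consider $n$ independent subjects with failure time $T$ and expensive covariates $Z\in[0,1]^p$, followed on $[0,1]$. The conditional hazard is
\begin{equation}
\label{model}
\rho\,\lambda(t,Z),\qquad \lambda(t,z)=\exp\{g(t,z)\}.
\end{equation}
Here $g$ is unknown and bounded in absolute value by $B$. The known scale $\rho\in(0,1]$ may tend to zero, and the cohort contains about $n\rho$ failures, up to constants. A transformation model with cumulative hazard $G\{\Lambda(t)e^{f(z)}\}$ has log hazard $\log\Lambda'(t)+f(z)+\log G'\{\Lambda(t)e^{f(z)}\}$. This is a composition of the kind considered below when $f$ is one, and $G$ and $\Lambda$ are smooth with positive derivatives.

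A \emph{protocol} is a sequence of actions, each chosen, possibly at random, in the light of all earlier results. An \emph{examination} of subject $i$ at time $t$ reveals whether $T_i\le t$. The examinations of each subject occur at increasing times. An \emph{assay} of subject $i$ reveals $Z_i$. A protocol may use $nK$ examinations and $m$ assays, distributed among subjects and interleaved in any way. When the visit times are not under the investigator's control, only the assays are chosen, and we speak of an \emph{assay rule}.

For a subject with visits $0<U_1<U_2<\cdots\le1$, we call $(U_{k-1},U_k]$, $k\ge2$, its \emph{visit intervals}. Our design has two parts.

\paragraph{Paired visits.} Put $K'=\lfloor K/2\rfloor$. For each subject independently, draw $V$ uniformly on $(0,1)$, and draw a delay with density proportional to $1/x$ on $[1/(4nK),1/(2K)]$. Examine the subject at the times $(k-1+V)/K'$, $k=1,\dots,K'$. Examine the subject again after the delay following each of these visits, unless that time exceeds one.

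\paragraph{Shortest-first assays.} If $T_i$ falls in a visit interval, call this the \emph{case interval} $I_i$. Independently, select subject $i$ for a subcohort with probability $\rho$, and if selected draw a uniform time in $[0,1]$. If that time falls in a visit interval at whose start the subject is event-free, call this the \emph{reference interval} $I_i^*$. The use of random reference times follows the case-base sampling of \citet{HM2009}. Score each subject by the shorter of the lengths of $I_i$ and $I_i^*$, a missing interval having infinite length. Assay the $m$ subjects with the smallest scores.

\medskip
We now turn to estimation. Write $\cL=\log(nK)$. Let $\mathcal G$ be the set of feedforward ReLU networks on $[0,1]^{1+p}$, with skip connections allowed and at most $(nK)^2$ nonzero parameters. Each parameter is a multiple of $2^{-\lceil\cL^2\rceil}$ of absolute value at most $2^{\cL^2}$. Let $|\phi|$ be the number of nonzero parameters of $\phi\in\mathcal G$.

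For a function $x(t,z)$ and an interval $I$, put $x_I(z)=|I|^{-1}\int_Ix(t,z)\,dt$. A \emph{dyadic} number is a power of $1/2$. For dyadic $\ell$, define a linear smoother $\Pi_\ell$, acting on $t$ for each fixed $z$, as follows. Divide $[0,1]$ into blocks of length $2\ell$. On each block, $\Pi_\ell x$ is the polynomial $P$ of degree at most $\lceil\bar\alpha\rceil$ that minimizes
\begin{equation}
\label{smoother}
\ell^{-1}\iint\big\{x_{(s,t]}-P_{(s,t]}\big\}^2\,ds\,dt .
\end{equation}
The integral runs over the intervals $(s,t]$ in the block with $\ell/2<t-s\le\ell$, and $\bar\alpha$ is an upper bound on the smoothness to which the method should adapt.

Let $\ell_*$ be the largest dyadic number not exceeding $1/(nK)$. Given a dyadic $\delta\in[\ell_*,1/(2K)]$, set
\[
\Gamma=2^{\lceil\sqrt{\cL}\rceil},\qquad J=\lceil2\sqrt{\cL}\rceil,\qquad \ell_j=\max(\delta\Gamma^{-j},\ell_*),\quad j=0,\dots,J,
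\]
so that $\ell_J=\ell_*$. Split the cohort in advance into $J+1$ folds of nearly equal size. Stage $j$ uses the case and reference intervals of fold $j$ whose lengths lie in $(\ell_j/2,\ell_j]$. Its loss is
\begin{equation}
\label{loss}
Q_j(x)=\sum_{\text{reference}}\Phi_{I_i^*}\{x_{I_i^*}(Z_i)\}-\sum_{\text{case}}x_{I_i}(Z_i),\qquad
\Phi_I(y)=\int_0^y\frac{1-e^{-\rho|I|v}}{\rho|I|}\,dv .
\end{equation}
Let $[\,\cdot\,]$ denote truncation to $[e^{-B},e^B]$. Write $\Pi_j=\Pi_{\ell_j}$, $\Pi_{-1}=0$ and $\hat\lambda_{-1}=0$. For $j=0,\dots,J$, define
\begin{equation}
\label{stage}
x_\phi=\big[\hat\lambda_{j-1}+(1-\Pi_{j-1})e^{\phi}\big],\qquad
\hat\phi_j\in\operatorname*{arg\,min}_{\phi\in\mathcal G}\big\{Q_j(x_\phi)+C_0\cL^2|\phi|\big\},\qquad
\hat\lambda_j=\Pi_jx_{\hat\phi_j},
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $B$ and $p$. Thus each stage keeps the coarse time course already learned, and uses a new network only for the finer detail. This matters because short intervals are scarce, and may be too few to relearn the whole dependence on $z$.

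Put $\hat g_\delta=\log[\hat\lambda_J]$. Under shortest-first assays we use $\hat g=\hat g_{\hat\delta}$, where $\hat\delta$ is the largest admissible $\delta$ such that every subject with score at most $\delta$ was assayed. If there is no such $\delta$, we put $\hat g=0$.

\section{Theoretical Analysis}
\label{theor}

Write $\alpha>0$ as $r+\vartheta$, with $r$ an integer and $0<\vartheta\le1$. The norm $\|\cdot\|_{C^\alpha}$ is the sum of the supremum norms of the derivatives of order at most $r$ and the $\vartheta$-H\"older constants of those of order $r$. As in \citet{SH2020} and \citet{Xiao2025}, the class $\cH=\cH(L,\boldsymbol\alpha,\boldsymbol d,\tilde{\boldsymbol d},B)$ consists of the compositions
\[
g=g_L\circ\cdots\circ g_0,\qquad g_l:[a_l,b_l]^{d_l}\to[a_{l+1},b_{l+1}]^{d_{l+1}},\qquad |a_l|,|b_l|\le B .
\]
Each component of $g_l$, called a \emph{node}, depends on at most $\tilde d_l$ variables and has $C^{\alpha_l}$ norm at most $B$. The input is $(t,z)\in[0,1]^{1+p}$, so $d_0=p+1$, and $d_{L+1}=1$.

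Put $\tilde\alpha_l=\alpha_l\prod_{j>l}(\alpha_j\wedge1)$ and $\ua=\prod_j(\alpha_j\wedge1)$, and define
\[
\beta_k=\ua\,(\alpha_k\vee1),\qquad
\kappa_{kk}=\frac{\tilde d_k}{\tilde\alpha_k},\qquad
\kappa_{lk}=\frac{\tilde d_l}{\tilde\alpha_l(\alpha_k\vee1)}\quad(l<k).
\]
For $a\ge0$ let
\begin{equation}
\label{tau}
\tau_a=\max_{0\le l\le k\le L}\Big(\kappa_{lk}+\frac a{\beta_k}\Big),\qquad \gamma_a(N)=N^{-1/(2+\tau_a)} .
\end{equation}
At amplitude $\epsilon$, layer $k$ can make the hazard oscillate with period $\epsilon^{1/\beta_k}$, and layer $l$ can encode $\epsilon^{-\kappa_{lk}}$ bits in that oscillation. The exponent $\tau_a$ increases strictly with $a$. The rate $\gamma_0(N)=\max_lN^{-\tilde\alpha_l/(2\tilde\alpha_l+\tilde d_l)}$ is the usual one. For $L=0$ we have $\gamma_a(N)=N^{-\alpha_0/(2\alpha_0+\tilde d_0+a)}$, the classical rate for ill-posedness of degree $a/2$.

The loss and the maximal risk of an estimator $\tilde g$ are
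\[
\|\tilde g-g\|^2=\int_0^1\!\!\int\{\tilde g(t,z)-g(t,z)\}^2\,dP_Z(z)\,dt,\qquad
\cR(\tilde g)=\sup_{g\in\cH,\,P_Z}\E\|\tilde g-g\|^2 ,
\]
where $P_Z$ ranges over all distributions on $[0,1]^p$. The conditions are listed in the Appendix. In brief, (C1) is the model with $K\ge2$ and $m\le n\rho$. Condition (C2), needed only for lower bounds, says that the class can mix time with a covariate, has no bottleneck in width, and has $B$ large. Condition (C3) describes noninformative visits whose short gaps have intensity of order $K^bx^{b-2}$, with $1<b\le2$. The constants $c,C>0$ do not depend on $n$, $m$, $K$ or $\rho$, and $m$ is assumed to exceed such a constant.

\begin{theorem}
\label{th1}
Assume Condition (C1). With paired visits and shortest-first assays,
\[
\cR(\hat g)\le e^{C\sqrt{\cL}}\{\gamma_0(m)\vee\gamma_1(n\rho K)\}^2 .
\]
If Condition (C2) also holds, then for every protocol with at most $nK$ examinations and $m$ assays, and every estimator $\tilde g$,
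\[
\cR(\tilde g)\ge c\,\{\gamma_0(m)\vee\gamma_1(n\rho K)\}^2 .
\]
\end{theorem}

\begin{theorem}
\label{th2}
Assume Conditions (C1) and (C3). With shortest-first assays, uniformly over the visit laws allowed by (C3),
\[
\cR(\hat g)\le e^{C\sqrt{\cL}}\{\gamma_0(m)\vee\gamma_b(n\rho K^b)\}^2 .
\]
Suppose also that Condition (C2) holds and the visits are independent of $(T,Z)$. Then for every assay rule with at most $m$ assays, and every estimator $\tilde g$,
\[
\cR(\tilde g)\ge c\,\{\gamma_0(m)\vee\gamma_b(n\rho K^b\cL)\}^2 .
\]
The second term of this lower bound remains valid if the whole cohort is assayed.
\end{theorem}

In a generalized case-cohort design, each subject enters the subcohort with probability $p_s$, and each remaining case is assayed with probability $p_c$. We say that the design has budget $m$ if $p_s\le m/n$ and $p_s+(1-p_s)p_c\le m/(n\rho)$. Its expected number of assays is then $O(m)$.

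\begin{theorem}
\label{th3}
Assume Conditions (C1) and (C2), and let the visits be independent of $(T,Z)$. The following bounds hold for every estimator $\tilde g$, which may use the examination records of the entire cohort.
\begin{enumerate}
\item[(a)] Under (C3), a generalized case-cohort design with budget $m$ has
\[
\cR(\tilde g)\ge c\{\gamma_0(m)\vee\gamma_b(mK^b\cL)\}^2 .
\]
If both budget constraints are equalities, this bound is attained up to a factor $e^{C\sqrt{\cL}}$, and attainment does not require the visits to be independent of $Z$.
\item[(b)] For any schedule with at most $K$ visits per subject, a generalized case-cohort design with budget $m$ has $\cR(\tilde g)\ge c\gamma_1(mK)^2$.
\item[(c)] If every visit interval has length at least $1/(C_1K)$, then every assay rule with at most $m$ assays has $\cR(\tilde g)\ge c\gamma_2(mK^2)^2$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th1} says that the two budgets act separately. The first term is the limit for $m$ assays even if all failure times were known exactly. The second is the limit for $nK$ examinations even if all covariates were known in advance. One protocol reaches both limits at once, up to the subpolynomial factor. It needs no sequential adaptation of the visits and no knowledge of the compositional structure.

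For the remaining comparisons, take $K$ bounded and $n$ at most polynomial in $m$, and ignore subpolynomial factors. Theorem~\ref{th2} shows that
\[
m\asymp(n\rho)^{(2+\tau_0)/(2+\tau_b)}
\]
assays are necessary and sufficient for the accuracy of the full cohort. This is a polynomially vanishing fraction of the cases. Theorem~\ref{th3} shows that both parts of the design are needed. If $m\le(n\rho)^{1-\eta}$ for some $\eta>0$, random sampling of cases is polynomially worse than the optimum under every covariate-independent schedule. Separated visits are polynomially worse under every assay rule.

\section{A Comparison of Designs}
\label{comp}

Consider $g=g_1\circ g_0$, where $g_0$ is a $C^2$ function of any four of the inputs and $g_1$ is a Lipschitz function of one variable. This class includes effects of the form $g_1\{t+f(z_1,z_2,z_3)\}$, in which the covariates advance or delay the whole time course of risk. Here $\tau_a=2+a$, whatever the number $p\ge3$ of covariates.

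Table~\ref{table1} gives the resources needed for error $\epsilon$. The entries follow from Theorems~\ref{th1}--\ref{th3}; they are not simulation results. For a general class, the exponents $4$, $5$ and $6$ are replaced by $2+\tau_0$, $2+\tau_1$ and $2+\tau_2$.

\begin{table}[htbp]
\centering
\caption{\label{table1}Resources needed for error $\epsilon$, up to subpolynomial factors, with $K$ bounded, $n$ polynomial in $1/\epsilon$, and visits independent of the covariates}
\begin{tabular}{llcc}
\toprule
Visits & Assays & Assays needed & Cohort cases needed\\
\midrule
Separated & Any rule & at least $\epsilon^{-6}$ & at least $\epsilon^{-6}$\\
Poisson & Generalized case-cohort & $\epsilon^{-6}$ & $\epsilon^{-6}$\\
Poisson & Shortest-first & $\epsilon^{-4}$ & $\epsilon^{-6}$\\
Any schedule & Generalized case-cohort & at least $\epsilon^{-5}$ & at least $\epsilon^{-5}$\\
Paired & Shortest-first & $\epsilon^{-4}$ & $\epsilon^{-5}$\\
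\bottomrule
\end{tabular}
\end{table}

The third row applies to a cohort whose follow-up is already complete. Changing only the list of specimens sent to the laboratory reduces the required number of assays to its two-thirds power. By Theorem~\ref{th1}, no prospective protocol improves on either entry of the last row.

\section{Concluding Remarks}
\label{concl}

We have determined the minimax exponent for learning a compositional hazard as a function of the numbers of subjects, examinations and assays. The optimal design deliberately creates short censoring intervals and spends the assay budget on them. Separation of visits and random sampling of cases are convenient conventions, but each can cost a polynomial factor.

The lower bounds use effects that change with time, so they say nothing against case-cohort sampling when a transformation model holds. They also use a least favourable covariate density that is bounded above but vanishes on part of the cube. The upper bounds concern exact minimizers in \eqref{stage}, and we have not studied computation or finite-sample behaviour. Close pairs of visits rely on an examination that detects failure without error.

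Two questions remain open. The factor $e^{C\sqrt{\cL}}$ comes from passing errors through $J$ stages, and we do not know whether it can always be replaced by a power of $\cL$. For separated visits we have proved only a lower bound, and the exact rate under unknown covariate-dependent attendance may be slower still.

\section*{Appendix: Proofs of Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants may depend on the parameters of $\cH$ and on $\bar\alpha$, $b$, $C_0$ and $C_1$. The \emph{gap intensity} $\mu(s,t\mid z)$ is defined by requiring that $\iint_A\mu(s,t\mid z)\,ds\,dt$ be the expected number of a subject's visit intervals $(s,t]$ with $(s,t)\in A$, given $Z=z$. It refers to the full schedule, although no visit after a detected failure is ever used.

The conditions are as follows.
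\begin{enumerate}
\item[(C1)] Subjects are independent and identically distributed, and follow \eqref{model} with $g\in\cH$ and $\max_l\alpha_l\le\bar\alpha$. Moreover $K\ge2$ is an integer and $m\le n\rho$.
\item[(C2)] We have $\tilde d_l\le\min(d_0,\dots,d_l)$ for every $l$, and $\tilde d_l\ge2$ for some $l$. The radius $B$ exceeds a constant determined by the other parameters of $\cH$.
\item[(C3)] Each subject has finitely many visits, which are conditionally independent of $T$ given $Z$. For some $b\in(1,2]$ and all $z$,
\[
C_1^{-1}\le\frac{\mu(s,t\mid z)}{K^b(t-s)^{b-2}}\le C_1\qquad\text{whenever }0<s<t<1,\ t-s\le1/K .
\]
\end{enumerate}
The width condition in (C2) is the one used for the lower bound of \citet{SH2020}. Condition (C3) holds with $b=2$ for Poisson visits with any measurable rate $r(t,z)\asymp K$, since then $\mu=r(s,z)r(t,z)\exp\{-\int_s^tr(v,z)\,dv\}$. It holds for a general $b\in(1,2]$ if the delay in the paired schedule is given a density of order $K(Kx)^{b-2}$ on $(0,1/K)$.

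The upper bounds rest on Lemmas~\ref{lem1} and~\ref{lem2}, and the lower bounds on Lemmas~\ref{lem3} and~\ref{lem4}. These follow the proofs of the theorems. The terms \emph{information}, $\epsilon$, $\varpi$ and $\omega(I)$ are defined with Lemmas~\ref{lem3} and~\ref{lem4}.

\begin{proof}[Proof of Theorem~\ref{th1}]
\emph{Upper bound.} Under the paired schedule, the interval from a delayed visit to the next visit is longer than $1/K$. The gap intensity for lengths up to $1/(2K)$ therefore equals $\varrho/(t-s)$ if $t-s\ge1/(4nK)$ and is zero otherwise, where $\varrho=K'/\log(2n)$. Lemma~\ref{lem1} applies with $b=1$, $\pi=1$ and $N=n\rho\varrho$. We argue for general $b$, for later use.

A given visit interval $I$ is a case or reference interval with probability $O(\rho|I|)$. So the number of subjects with score at most $\delta\le1/(2K)$ is binomial, with mean at most $C'N\delta^b$. Let $\delta_0$ be the largest dyadic number not exceeding $1/(2K)$ with $C'N\delta_0^b\le m/2$. Since $N\ell_*^b\le1$, we have $\delta_0\ge\ell_*$. Since $m\le n\rho$, we have $N\delta_0^b\gtrsim m/\cL$. By Chernoff's inequality, $\hat\delta\ge\delta_0$ except with probability $e^{-m/6}$.

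For each of the $O(\cL)$ admissible values $\delta\ge\delta_0$, apply Lemma~\ref{lem1} to the estimator $\hat g_\delta$ that would be computed if all subjects with score at most $\delta$ were assayed. The actual estimator is one of these when $\hat\delta\ge\delta_0$. Hence, outside an event of probability $O(e^{-m/6}+\cL^2e^{-\cL^2})=O(1/m)$,
\begin{equation}
\label{upper}
\|\hat g-g\|\le e^{C\sqrt{\cL}}\{\gamma_0(m)\vee\gamma_b(N)\}.
\end{equation}
The loss is bounded, $1/m\le\gamma_0(m)^2$, and $N\gtrsim n\rho K/\cL$. The upper bound follows.

\emph{Lower bound.} First reveal all the $Z_i$ at the outset, which can only lower the minimax risk. Their law does not depend on the hazard, and an examination after a detected failure has a known result. By Lemma~\ref{lem4}(a), every other examination has information $O(\epsilon^2\rho\varpi)$, because $\omega(I)\le\varpi$. The total is $O(\epsilon^2n\rho K\varpi)$. Lemma~\ref{lem4} with $a=1$ gives the lower bound $c\gamma_1(n\rho K)^2$.

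Next reveal instead all the $T_i\wedge1$. They determine the results of all examinations, and by Lemma~\ref{lem3}(iii) they carry no information. By Lemma~\ref{lem4}(b), the assays have total information $O(\epsilon^2m)$. Taking $a=0$ gives $c\gamma_0(m)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The argument for \eqref{upper} applies with $\varrho=K^b$ and $N=n\rho K^b$, and gives the upper bound. The lower bound $c\gamma_0(m)^2$ was proved above without any limit on examinations, and visits independent of $(T,Z)$ are a form of external randomization.

For the other term, let $\Omega$ be the expected sum of $\omega(I)$ over a subject's visit intervals and the initial interval $(0,U_1]$. We claim that
\begin{equation}
\label{Omega}
\Omega\lesssim(K\varpi)^b\log(e/\varpi).
\end{equation}
If $K\varpi>1$, this holds because $\Omega\le1$. Otherwise, the initial interval contributes at most $3\varpi^2$. There are at most $K$ intervals longer than $1/K$, and together they contribute at most $(K\varpi)^2$. By (C3), the rest contribute at most
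\[
C_1K^b\int_0^{1/K}x^{b-2}\min(x,\varpi^2/x)\,dx\le C_1(K\varpi)^b\{1+\log(1/\varpi)\}.
\]
This proves \eqref{Omega}. Reveal all schedules and covariates. By Lemma~\ref{lem4}(a), the expected total information is $O(\epsilon^2n\rho\,\Omega)$. At $\epsilon\asymp\gamma_b(n\rho K^b\cL)$ we have $\log(e/\varpi)\lesssim\cL$, so Lemma~\ref{lem4} with $a=b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
By Lemma~\ref{lem3}(iii) and the independence of the visits, the examination records of the cohort carry no information. Given these records, the $Z_i$ are independent, and Lemma~\ref{lem4}(c) bounds the information in each assay. An interval $I\subset[0,1]$ contains the failure with probability $O(\rho|I|)$. A generalized case-cohort design with budget $m$ therefore has expected total information at most a constant times
\[
\epsilon^2\Big\{n\cdot\frac m{n\rho}\cdot\rho\,\Omega+n\cdot\frac mn\,\varpi^2\Big\}=\epsilon^2m(\Omega+\varpi^2).
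\]
Inserting \eqref{Omega} gives the second term in (a). The first term follows as in Theorem~\ref{th1}, since the expected number of assays is $O(m)$. Inserting $\Omega\le K\varpi$ gives (b). Under the assumption of (c), every assay has information $O(\epsilon^2K^2\varpi^2)$, and Lemma~\ref{lem4} with $a=2$ gives the claim.

For attainment in (a), give each subcohort member a uniform reference time and use all assayed cases. Apply Lemma~\ref{lem1} with $\pi=m/(n\rho)$, $\varrho=K^b$, and $\delta$ the largest dyadic number not exceeding $1/(2K)$. Then $N=mK^b$ and $N\delta^b\asymp m$, as required.
\end{proof}

The first lemma analyses the estimator. Its second step is a standard penalization argument, as in \citet{BBM1999}.

\begin{lemma}
\label{lem1}
Assume (C1), and let the visits be conditionally independent of $T$ given $Z$. Let $b\in[1,2]$ and $0<\varrho\le K^b$, and let $\delta\in[\ell_*,1/(2K)]$ be dyadic. Suppose that $\mu(s,t\mid z)\asymp\varrho(t-s)^{b-2}$ for $\ell_*/2<t-s\le\delta$. Suppose that each case interval is used with probability $\pi$ and each subject receives a reference time with probability $\pi\rho$. These selections are independent of the data and across subjects. Put $N=n\rho\pi\varrho$. Then, with probability at least $1-(J+1)e^{-\cL^2}$,
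\[
\|\hat g_\delta-g\|\le e^{C\sqrt{\cL}}\{\gamma_0(N\delta^b)\vee\gamma_b(N)\}.
\]
\end{lemma}

\begin{proof}
We have $N\delta^b\le n$ and $N\le(nK)^b$. We may assume $N\delta^b\ge1$ and $n\ge J+1$, since otherwise the bound is trivial. Put $\tau=\tau_b$ and $\sigma=b/\tau$, and let $\|f\|_*=\sup_z\|f(\cdot,z)\|_{C^\sigma[0,1]}$. By \eqref{tau}, $\sigma<\min_k\beta_k\le\bar\alpha$.

\emph{Step 1: the smoother.} Define
\[
\|f\|_\ell^2=\ell^{-1}\int\!\!\iint_{0<s<t<1,\ \ell/2<t-s\le\ell}f_{(s,t]}(z)^2\,ds\,dt\,dP_Z(z).
\]
Jensen's inequality gives $\|f\|_\ell\le\|f\|$. A polynomial whose averages vanish on an open set of intervals is zero. By scaling and finite dimensionality, the quadratic form in \eqref{smoother}, evaluated at a polynomial, is thus comparable to its squared $L^2$ norm on the block, and to $\ell$ times its squared supremum. Now $\Pi_\ell$ is an orthogonal projection for this form and reproduces polynomials. Consequently
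\begin{equation}
\label{Pi}
\|\Pi_\ell f\|\lesssim\|f\|_\ell,\qquad \|\Pi_\ell f\|_\infty\lesssim\|f\|_\infty,\qquad \|(1-\Pi_\ell)f\|_\infty\lesssim\ell^\sigma\|f\|_* .
\end{equation}

\emph{Step 2: one stage.} Condition on the folds before $j$, and let fold $j$ have $n'$ subjects. For $x$ with values in $[e^{-B},e^B]$, let $q(x)$ be one subject's contribution to $Q_j(x)$. It is bounded, as it contains at most one term of each kind. Given $Z$ and the schedule, a subject who is event-free at the start of $I$ fails in $I$ with probability $\rho|I|\Phi_I'(\lambda_I)$. Writing $S$ for the conditional survival function, we obtain
\[
\Delta(x):=\E\{q(x)-q(\lambda)\}
=\pi\rho\,\E\sum_{I=(s,t]}S(s\mid Z)\,|I|\,\{\Phi_I(x_I)-\Phi_I(\lambda_I)-\Phi_I'(\lambda_I)(x_I-\lambda_I)\}.
\]
The sum runs over the visit intervals with length in $(\ell_j/2,\ell_j]$. Both $S$ and $\Phi_I''$ lie in $[\exp(-e^B),1]$, and $0\le\Phi_I'\le e^B$. Hence $\Delta(x)\asymp\pi\rho\,\E\sum_I|I|(x_I-\lambda_I)^2$, and
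\begin{equation}
\label{var}
\E\{q(x)-q(x')\}^2\lesssim\pi\rho\,\E\sum_I|I|(x_I-x'_I)^2\lesssim\Delta(x)+\Delta(x'),
\end{equation}
with constants depending only on $B$. The assumption on $\mu$ gives
\[
n'\Delta(x)\asymp m_j\|x-\lambda\|_{\ell_j}^2,\qquad m_j=N\ell_j^b/(J+1).
\]

Fix a comparator $\phi^*\in\mathcal G$. By \eqref{var} and Bernstein's inequality, for each $\phi$ and $y>0$, with probability at least $1-e^{-y}$,
\[
n'\{\Delta(x_\phi)-\Delta(x_{\phi^*})\}\le Q_j(x_\phi)-Q_j(x_{\phi^*})+\tfrac12n'\{\Delta(x_\phi)+\Delta(x_{\phi^*})\}+C'y .
\]
Listing edges and parameter values shows that $\mathcal G$ contains at most $\exp(Cs\cL^2)$ functions of size $s$. The only function of size zero is $0$. Take $y=C_2\cL^2(|\phi|+|\phi^*|)$, with $C_2$ large. The inequality then holds for all $\phi\ne\phi^*$ with probability at least $1-e^{-\cL^2}$. If $C_0\ge C'C_2$, the definition of $\hat\phi_j$ yields
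\[
n'\Delta(x_{\hat\phi_j})\le3n'\Delta(x_{\phi^*})+4C_0\cL^2|\phi^*| .
\]
Put $e_j=\|\hat\lambda_j-\Pi_j\lambda\|$, so that $e_{-1}=0$. Truncation can only move a function closer to $\lambda$. By \eqref{Pi}, therefore,
\begin{equation}
\label{rec}
e_j\lesssim e_{j-1}+\|(1-\Pi_{j-1})(e^{\phi^*}-\lambda)\|_\infty+\big(\cL^2|\phi^*|/m_j\big)^{1/2}.
\end{equation}

\emph{Step 3: the comparators.} Let $\phi_M$ be the network of Lemma~\ref{lem2} with $a=b$. Its error $1/(nK)$ is at most $\gamma_b(N)$. For $j=0$ take $\phi^*=\phi_M$ with $M=(N\delta^b)^{\tau_0/(2+\tau_0)}$. Then \eqref{rec} gives
\[
e_0\lesssim\cL^2\gamma_0(N\delta^b)+\gamma_b(N).
\]
For $j\ge1$ put $M=\ell_{j-1}^bN^{\tau/(2+\tau)}$, so that $M\le n$ and $\ell_{j-1}^\sigma M^{-1/\tau}=\gamma_b(N)$. If $M\ge1$, take $\phi^*=\phi_M$. The second term of \eqref{rec} is then $O\{\gamma_b(N)\}$, by \eqref{Pi} and Lemma~\ref{lem2}. The third is $O\{\cL^2\Gamma^{b/2}\gamma_b(N)\}$, since $\ell_{j-1}\le\Gamma\ell_j$. If $M<1$, take $\phi^*=0$. The third term vanishes, and the second is $O(\ell_{j-1}^\sigma)=O\{\gamma_b(N)\}$. In both cases
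\[
e_j\le Ce_{j-1}+C\cL^2\Gamma\,\gamma_b(N).
\]
Finally, $\|\lambda-\Pi_J\lambda\|\lesssim\ell_*^\sigma\le N^{-1/\tau}\le\gamma_b(N)$. Iterate the recursion, and note that $C^J\cL^2\Gamma\le e^{C\sqrt{\cL}}$ and that the logarithm is Lipschitz on $[e^{-B},e^B]$.
\end{proof}

The second lemma gives approximation in a norm that measures smoothness in time. Inequality \eqref{comp-ineq} below is a form of the H\"older continuity of composition operators studied by \citet{LO1999}.

\begin{lemma}
\label{lem2}
Let $a>0$, $\tau=\tau_a$ and $\sigma=a/\tau$, and put $\|f\|_*=\sup_z\|f(\cdot,z)\|_{C^\sigma[0,1]}$. For $g\in\cH$ and $1\le M\le n$, we have $\|e^g\|_*\lesssim1$, and there are a function $g^M$ and a network $\phi_M\in\mathcal G$ such that
\[
\|e^g-e^{g^M}\|_\infty\lesssim M^{-1/\tau_0},\qquad
\|e^g-e^{g^M}\|_*\lesssim M^{-1/\tau},\qquad
\|e^{\phi_M}-e^{g^M}\|_\infty\lesssim\frac1{nK},
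\]
and $|\phi_M|\lesssim M\cL$.
\end{lemma}

\begin{proof}
\emph{Step 1: the approximant.} Extend every node to the whole Euclidean space, with support in a fixed cube and H\"older norm $O(B)$. For a node $f$ of layer $l$, take a grid with dyadic mesh $h\asymp M^{-1/\tilde d_l}$. Replace $f$ by $\tilde f=\sum_v\psi(\cdot/h-v)P_v$. Here $P_v$ is the Taylor polynomial of $f$ at $hv$, of the largest degree below $\alpha_l$. The function $\psi$ is a tensor-product B-spline of degree greater than $\alpha_l+1$, whose integer translates sum to one. There are $O(M)$ nonzero terms, and boundedly many at each point. Taylor's theorem and Leibniz's rule give the standard bounds
\begin{equation}
\label{node}
\|f-\tilde f\|_{C^s}\lesssim M^{-(\alpha_l-s)/\tilde d_l},\qquad0\le s\le\alpha_l,
\end{equation}
where $s=0$ means the supremum norm. In particular $\|\tilde f\|_{C^{\alpha_l}}\lesssim1$. Let $g^M$ be the composition of the new nodes.

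Let $u_k$ and $\tilde u_k$ be the inputs of layer $k$ in $g$ and $g^M$, and put $q_k=\|u_k-\tilde u_k\|_\infty$. Then $q_0=0$ and $q_{k+1}\lesssim q_k^{\alpha_k\wedge1}+M^{-\alpha_k/\tilde d_k}$. Let $k_0$ be the last layer with $\alpha_{k_0}\le1$, and put $k_0=-1$ if there is none. The recursion gives
\begin{equation}
\label{qk}
q_k\lesssim\max_{l<k}M^{-\tilde\alpha_l/\tilde d_l}\qquad(k>k_0).
\end{equation}
Taking $k=L+1$ proves the first approximation bound.

\emph{Step 2: a four-point inequality.} Let $f$ be bounded in $C^\gamma$, with $\gamma>\vartheta$ and $0<\vartheta\le1$. Suppose that $|u-v|,|\tilde u-\tilde v|\le x$ and $|u-\tilde u|,|v-\tilde v|\le q$, where $x,q\lesssim1$. Then
\begin{equation}
\label{four}
|f(u)-f(v)-f(\tilde u)+f(\tilde v)|\lesssim|u-v-\tilde u+\tilde v|+x^\vartheta q^{(\gamma-\vartheta)\wedge1}.
\end{equation}
If $\gamma\le1$, the left side is $O\{\min(x,q)^\gamma\}$, which suffices. If $\gamma>1$, put $\nu=(\gamma-1)\wedge1$. Integrate the gradient along the segments from $v$ to $u$ and from $\tilde v$ to $\tilde u$, or along the other two sides. This bounds the left side by a constant times $|u-v-\tilde u+\tilde v|+\min(xq^\nu,qx^\nu)$. If $\vartheta\le\nu$, use $qx^\nu\lesssim qx^\vartheta$. If $\vartheta>\nu$, a weighted geometric mean of the two terms equals $x^\vartheta q^{\gamma-\vartheta}$. This proves \eqref{four}.

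\emph{Step 3: induction over layers.} Put $\varsigma=\sigma/\ua$. The definition of $\tau$ gives
\begin{equation}
\label{kap}
\kappa_{lk}\le\tau\{1-\varsigma/(\alpha_k\vee1)\}\qquad(l\le k).
\end{equation}
So $\varsigma<\alpha_k\vee1$ for every $k$. For $k>k_0$, the functions $u_k$ and $\tilde u_k$ are uniformly $\ua$-H\"older in $t$. If $\varsigma>1$, then $k_0=-1$ and $\ua=1$, and they are bounded in $C^\sigma$ by the chain rule. In all cases $\|e^g\|_*\lesssim1$.

We show that $\|u_k-\tilde u_k\|_*\lesssim M^{-1/\tau}$ for all $k>k_0$. For $k=k_0+1$ this is trivial if $k_0=-1$. Otherwise $\varsigma<1$, and \eqref{qk} and \eqref{kap} give $q_k\lesssim M^{-1/\{\tau(1-\varsigma)\}}$. Interpolation with the $\ua$-H\"older bound gives $\|u_k-\tilde u_k\|_*\lesssim q_k^{1-\varsigma}\lesssim M^{-1/\tau}$.

Now let $f$ be a node of a layer $k>k_0$. We have
\begin{equation}
\label{comp-ineq}
\|f(u_k)-f(\tilde u_k)\|_*\lesssim\|u_k-\tilde u_k\|_*+q_k^{(\alpha_k-\varsigma)\wedge1}.
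\end{equation}
If $\varsigma\le1$, this is \eqref{four} at two times $t,t'$, with $\vartheta=\varsigma$ and $x\asymp|t-t'|^{\ua}$. If $\varsigma=\sigma>1$, write $\sigma=r+\vartheta$. Each time derivative of $f(u_k)$ of order at most $r$ is a sum of terms. Each term is a derivative of $f$ of order at most $r$, evaluated at $u_k$, times a product of derivatives of $u_k$ of order at most $r$. Apply \eqref{four} to the first factor with $\gamma=\alpha_k-r$, and use the fact that $C^\vartheta$ is an algebra. This gives \eqref{comp-ineq} again.

By \eqref{kap}, $\tilde d_l/\tilde\alpha_l\le\tau\{(\alpha_k-\varsigma)\wedge1\}$ for $l<k$. With \eqref{qk}, the last term of \eqref{comp-ineq} is therefore $O(M^{-1/\tau})$. Also $\tilde d_k\le\tau(\alpha_k-\varsigma)$ by \eqref{kap}, so \eqref{node} gives
\[
\|(f-\tilde f)(\tilde u_k)\|_*\lesssim\|f-\tilde f\|_{C^\varsigma}\lesssim M^{-1/\tau}.
\]
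This completes the induction. Applying \eqref{comp-ineq} once more, to the exponential function, proves the second approximation bound.

\emph{Step 4: the network.} A univariate B-spline is a fixed linear combination of powers of ReLU functions. Thus $g^M$ is computed by a circuit of bounded depth, with $O(M)$ edges, made of affine maps, ReLU functions and products. Its coefficients and intermediate values are at most $(nK)^C$. The construction in Propositions 2 and 3 of \citet{Yarotsky2017} multiplies two numbers in $[-1,1]$ to within $4^{-r}$ by a ReLU network with $O(r)$ parameters, each having $O(r)$ binary digits. Rescale by powers of two, replace each product by this network, and round each coefficient to $r$ binary places. Errors grow by at most a fixed power of $nK$ through the circuit. Taking $r$ to be a large multiple of $\cL$ gives $\phi_M$.
\end{proof}

The third lemma constructs hazards that differ only at a fine time scale and cannot be distinguished without assays. Perturbing one layer and amplifying through the later ones follows \citet{SH2020}. Lower bounds that combine an inner and an outer function appear in \citet{JLT2009}.

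\begin{lemma}
\label{lem3}
Assume (C2) and let $a\ge0$. There are $\kappa,\beta>0$ with $\kappa+a/\beta=\tau_a$ such that the following holds for every $\epsilon$ in a geometric sequence tending to zero. There exist
\begin{itemize}
\item a distribution $P_Z$ with density at most $3^p$;
\item a partition of $[0,1]$ into \emph{cells} of length $\varpi\asymp\epsilon^{1/\beta}$;
\item disjoint \emph{sites} indexed by a set $\cV$ with $|\cV|\asymp\epsilon^{-\kappa}$, each being the product of a union of cells in $[1/3,1]$ and a set of covariate values;
\item functions $g_\theta\in\cH$, $\theta\in\{0,1\}^{\cV}$,
\end{itemize}
which have these properties for $z$ in the support of $P_Z$.
\begin{enumerate}
\item[(i)] We have $|g_\theta|\le\epsilon$, and $g_\theta=0$ off the sites. On site $\nu$, $g_\theta$ depends on $\theta$ only through $\theta_\nu$, and its two versions are at squared distance at least $c\epsilon^2/|\cV|$.
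\item[(ii)] The integral of $\exp g_\theta(\cdot,z)$ over any cell depends on neither $\theta$ nor $z$.
\item[(iii)] The marginal law of $T\wedge1$ does not depend on $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of layers.} Take a pair $l\le k$ attaining the maximum in \eqref{tau}. If some $j$ with $l\le j<k$ has $\alpha_j\le1$, take the first such $j$. Then $\kappa_{lj}\ge\kappa_{lk}$ and $\beta_j\le\beta_k$, so we may replace $k$ by $j$. After this replacement, $l<k$ implies $\alpha_l,\dots,\alpha_{k-1}>1$ and $\kappa_{lk}=\tilde d_l/(\alpha_l\tilde\alpha_k)$. If moreover $\tilde d_l=1$, then $\kappa_{lk}\le\kappa_{kk}$ and we replace $l$ by $k$. Put $\kappa=\kappa_{lk}$, $\beta=\beta_k$ and $d=\tilde d_l$.

Let $h$ be a small power of $1/3$, and put $\epsilon=h^{\tilde\alpha_k}$. An \emph{$h$-interval} is an interval $[ih,(i+1)h]$ with $i$ an integer. Nodes not mentioned below are zero.

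\emph{Step 2: the early layers fold time.} Put $h_l=h$. For $j=l-1,\dots,0$, let $h_j$ be the largest power of $1/3$ not exceeding $h_{j+1}^{1/(\alpha_j\wedge1)}$. Let $f_j$ be the continuous map that fixes the endpoints of the $h_{j+1}$-intervals and maps each $h_j$-interval affinely onto the $h_{j+1}$-interval containing it. It exists because $h_{j+1}/h_j$ is odd, and it is the identity if $\alpha_j\ge1$. If $\alpha_j<1$, then $h_{j+1}\le3h_j^{\alpha_j}$ and
\[
|f_j(x)-f_j(x')|\le\min\{|x-x'|h_{j+1}/h_j,\ |x-x'|+2h_{j+1}\}.
\]
So $f_j$ has bounded $C^{\alpha_j}$ norm on bounded intervals.

Each layer $j<l$ applies $f_j$ to the time coordinate and copies $z_1,\dots,z_{d-1}$, which (C2) permits. Call the resulting time coordinate $u=u(t)$. The cells are the $h_0$-intervals, and $\varpi=h_0\asymp\epsilon^{1/\beta}$. The map $u$ takes each cell affinely onto the $h$-interval containing it. Let $y\in[0,1]$ be the relative position of $u$ in that interval.

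\emph{Step 3: encoding the bits when $d\ge2$.} Fix a smooth nonzero function $w$ with $0\le w\le1$ and support in $(0,1/2)$. If $l=k$, let $H=h$. Otherwise let $H\asymp h^{1/\alpha_l}$ be a power of $1/3$ with $3h\le H\le1/3$. A \emph{box} $Q$ is the product of an $H$-interval in $[1/3,1]$ and a cube from the regular partition of $[0,1]^{d-1}$ with side $H/2$.

Let $P_Z$ be uniform on those $z$ whose first $d-1$ coordinates lie in the middle thirds of the sides of a cube. Let $\bar z$ be obtained from $z$ by replacing $z_1$ with $1-z_1$. This reflection preserves $P_Z$ and groups the boxes into pairs, which we index by $\cV$. Thus $|\cV|\asymp H^{-d}\asymp\epsilon^{-\kappa}$. Give the two boxes of pair $\nu$ the labels $\theta_Q=\theta_\nu$ and $\theta_Q=1-\theta_\nu$.

If $l=k$, put $w_0(y)=w(y)-w(y-1/2)$ and $w_1=-w_0$. Let layer $k$ output $h^{\alpha_k}w_{\theta_Q}(y)\chi_Q(z)$ on $Q$, and zero off the boxes. Here $\chi_Q$ is a rescaled fixed smooth cutoff with values in $[0,1]$. It is supported inside the cube and equals one on the product of the middle thirds.

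If $l<k$, put $w_0=w$ and $w_1=w(\cdot-1/2)$. Let $\chi_Q(u,z)$ be the analogous cutoff for the whole box, and let layer $l$ output
\[
u'=u-\frac h2\sum_Q\theta_Q\chi_Q(u,z).
\]
This node has bounded $C^{\alpha_l}$ norm, since $hH^{-\alpha_l}\lesssim1$. Copy $u'$ to layer $k$, and let that layer output $h^{\alpha_k}\sum_vw\{(u'-v)/h\}$. The sum runs over the left endpoints $v$ of the $h$-intervals in the middle thirds of the time sides of the boxes. Since $0\le u-u'\le h/2$ and $w$ is supported in $(0,1/2)$, the output is zero when $u$ is outside these middle thirds. Inside them it equals $h^{\alpha_k}w_{\theta_Q}(y)$ on the support of $P_Z$.

In both cases the node of layer $k$ is a sum of disjointly supported bumps of height $h^{\alpha_k}$ and width of order $h$, so its $C^{\alpha_k}$ norm is bounded. Each later layer $j$ applies $x\mapsto\operatorname{sgn}(x)|x|^{\alpha_j\wedge1}$. Site $\nu$ consists of the two cubes of pair $\nu$, together with their time side if $l=k$ and its middle third if $l<k$.

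\emph{Step 4: encoding the bits when $d=1$.} Here $l=k$, and we use $w_1=-w_0$ as above. Let $\cV$ index the $h$-intervals in $[1/3,1]$. Let $F(u)=h^{\alpha_k}w_{\theta_\nu}(y)$ on the $\nu$th of these, and $F=0$ elsewhere. Let $P_Z$ be uniform on $\{z_1\notin(1/3,2/3)\}$. Let $\chi(z_1)$ be smooth, equal to zero on $[0,1/3]$ and to one on $[2/3,1]$. By (C2) we can copy $z_1$ to a layer $j$ with $\tilde d_j\ge2$.

If $j>k$, let layer $k$ output $F(u)$, and multiply the node of layer $j$ by $1-2\chi(z_1)$. If $j<k$, add $2\chi(z_1)$ to the time coordinate at layer $j$, and let layer $k$ output $F(u)-F(u-2)$. This works because the maps $f_i$ commute with integer shifts. The later layers are otherwise as before. Site $\nu$ is the $\nu$th interval times the support of $P_Z$.

\emph{Step 5: verification.} All nodes have bounded ranges and H\"older norms, so $g_\theta\in\cH$ when $B$ is large. Put $w_i^*=\operatorname{sgn}(w_i)|w_i|^{\tilde\alpha_k/\alpha_k}$. On a cell of site $\nu$, the values $g_\theta(t,z)$ and $g_\theta(t,\bar z)$ are $\epsilon w^*_{\theta_\nu}(y)$ and $\epsilon w^*_{1-\theta_\nu}(y)$, in an order that does not depend on $\theta$. Each site has measure of order $1/|\cV|$, which gives (i).

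The functions $w_0^*$ and $w_1^*$ are cyclic shifts of one another on $[0,1]$. The cells that meet a site are the same for every $z$. This gives (ii). By (ii), the survival functions $S_\theta(t\mid z)$ and $S_\theta(t\mid\bar z)$ agree at the start of each cell, and their common value is free of $\theta$. Within the cell, a change of $\theta$ can only exchange them. Their sum is therefore free of $\theta$, and (iii) follows.
\end{proof}

For the family of Lemma~\ref{lem3}, let $\theta^\nu$ be $\theta$ with bit $\nu$ changed. The \emph{information} in an observation is the sum over $\nu$ of the Kullback--Leibler divergences between its laws under $\theta$ and $\theta^\nu$, conditional on what was observed before. For an interval $I\subset[0,1]$, put
\[
\omega(I)=\min(|I|,\varpi^2/|I|),
\]
except that $\omega(I)=0$ if $I\subset[0,1/3]$. The last lemma uses Assouad's method \citep{Tsybakov2009}. Summing divergences over all bits to handle adaptive sampling follows \citet{ACD2013}.

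\begin{lemma}
\label{lem4}
The information in one observation is at most $C\epsilon^2$ times
\begin{enumerate}
\item[(a)] $\rho\,\omega(I)$, for an examination at the right end of $I$, given $Z$ and survival to the left end;
\item[(b)] $1$, for an assay given $T\wedge1$;
\item[(c)] $\omega(I)/|I|$, for an assay given $T\in I\subset[0,1]$, and $\varpi^2$, for an assay given $T>s$ with $s\le1$.
\end{enumerate}
Let $N\ge1$. Suppose that, for every $\theta$, the expected total information of a study is at most $C\epsilon^2N\varpi^a$ when $\epsilon$ is a sufficiently small constant multiple of $\gamma_a(N)$. Then every estimator has $\cR(\tilde g)\ge c\gamma_a(N)^2$.
\end{lemma}

\begin{proof}
We bound each divergence by the $\chi^2$ divergence. Fix $z$. By Lemma~\ref{lem3}(i) and (ii), changing bit $\nu$ alters the hazard, the survival function and the failure density only on site $\nu$. It alters the hazard and the density by $O(\rho\epsilon)$. It does not alter their integrals over a complete cell. An interval has at most two incomplete cells, and each belongs to at most one site for this $z$. Hence, if $D_\nu$ is the change in the integral of either function over $I$,
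\begin{equation}
\label{Dnu}
\sum_\nu D_\nu^2\lesssim\rho^2\epsilon^2\min(|I|,\varpi)^2,
\end{equation}
and the sum is zero if $I\subset[0,1/3]$.

In (a), the observation is Bernoulli with success probability of order $\rho|I|$, bounded away from one. Dividing \eqref{Dnu} by $\rho|I|$ gives the claim.

In (c), the conditional density of $Z$ with respect to $P_Z$ is $\Pr_\theta(T\in I\mid z)/\Pr(T\in I)$. It is bounded above and below. Its denominator is of order $\rho|I|$ and is free of $\theta$, by Lemma~\ref{lem3}(iii). Dividing \eqref{Dnu} by $(\rho|I|)^2$ gives the first claim. For the event $T>s$ the denominator is of order one, and \eqref{Dnu} with $I=(0,s]$ gives the second.

In (b), given $T=t<1$, the conditional density of $Z$ is the ratio of the conditional to the marginal failure density. At each $z$ it changes by $O(\epsilon)$ for at most one $\nu$, and not at all for the others. Survival to time one is covered by (c).

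For the final assertion, let $P_\theta$ be the law of the entire record of the study. The rule for choosing actions is the same under every $\theta$. By the chain rule, $\sum_\nu\mathrm{KL}(P_\theta,P_{\theta^\nu})$ equals the expected total information. Since $\kappa+a/\beta=\tau_a$, this is at most $CN\epsilon^{2+\tau_a}|\cV|$. It is thus at most $|\cV|/2$ for a suitable $\epsilon\asymp\gamma_a(N)$ in the geometric sequence. By the inequalities of Pinsker and Jensen, the total variation distance between $P_\theta$ and $P_{\theta^\nu}$, averaged over $\theta$ and $\nu$, is at most $1/2$.

Given $\tilde g$, estimate each bit by the closer of the two versions on its site. Under the uniform prior on $\theta$, at least a quarter of the bits are then wrong in expectation. By Lemma~\ref{lem3}(i), each wrong bit adds at least $c\epsilon^2/|\cV|$ to the loss. Hence $\cR(\tilde g)\ge c\epsilon^2$.
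\end{proof}

\end{document}
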